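\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,times,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Wass}{\mathbf{Wass}_1}
\newcommand{\DF}{\mathbf{D}_{\mathcal{F}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\hLoss}{\widehat{\mathrm{Loss}}}

\title{A Short Proof and a Correction of the Generalization Bound
for Physics-Informed Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the generalization theorem of Gao and Ng for
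physics-informed Wasserstein GANs. We show that it is false as stated,
because a deep generator can memorize its latent samples. We then prove the
same inequalities, with the same rates and probabilities, under an
additional condition relating the sample sizes to the generator. The proof
is elementary. A single family of grids controls both the approximation
error of the discriminator and the sampling error, and replaces the two
external theorems used in the original argument. A counting lemma supplies
the missing uniformity over generators. We also obtain a bound that holds
for all architectures and sample sizes.
\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) solve a differential equation by
penalizing its residual \cite{raissi}. For random boundary data, Yang and
Perdikaris \cite{yang} added a latent input to the network and trained it
adversarially. Gao and Ng \cite{gn} replaced the adversarial term by a
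Wasserstein loss with groupsort discriminators and called the model
WGAN-PINNs. Their main result \cite[Theorem 2]{gn} compares the exact loss
of the trained generator with the smallest loss in the generator class.

\subsection{Generalization Bounds}

The argument in \cite{gn} splits the loss into five terms and then splits
the fifth term again. It relies on the approximation theorem of Tanielian
et al.\ \cite{tanielian}, on the convergence rate of empirical measures
\cite{lu,lei}, and on a truncation of the tails. We know of no other proof.

The argument has a gap. Lemmas 2 and 4 of \cite{gn} apply estimates for a
fixed function to the trained generator, which depends on the samples.
Other analyses take a supremum over generators at this point. Huang et
al.\ \cite{huang} control it by a pseudo-dimension. Gao et al.\ \cite{gnz}
control it by the Lipschitz constant of the generators, at a rate that
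depends on the latent dimension. For deterministic PINNs, De Ryck and
Mishra \cite{deryck} proved uniform bounds by covering the parameter space,
and Doum\`eche et al.\ \cite{doumeche} showed that overfitting can occur.

\subsection{The Contribution}

We bound the difference between the empirical and the exact loss uniformly
over the generators, so that one decomposition is enough. One explicit
family of grids (Lemma \ref{grid}) then yields both the discriminator
estimate (Lemma \ref{disc}) and the sampling estimate (Lemma \ref{chain}),
each in a paragraph. These three lemmas replace the two imported theorems
and the truncation. Lemma \ref{net} supplies the step that is missing from
\cite{gn}. Apart from elementary facts, we use only symmetrization and the
bounded differences inequality.

Section \ref{model} fixes the model. Section \ref{conv} contains the whole
proof, and Theorem \ref{main} is the corrected form of
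\cite[Theorem 2]{gn}. Section \ref{examples} gives the counterexamples, and
Section \ref{concl} concludes.

\subsection{Some Limitations}

We do not prove \cite[Theorem 2]{gn} under its printed hypotheses, since
Section \ref{examples} refutes that statement. Theorem \ref{main} differs
from it in two ways.

Firstly, we require enough generated samples (Assumption \ref{new}). For
the second inequality of the theorem, we also strengthen the condition on
the number of interior samples (Assumption \ref{simple}). Neither change
can simply be omitted, but we do not claim that our thresholds are optimal.

Secondly, we make precise the setting in which \cite{gn} bounds the
residual by $C_4(W_gM)^{\tilde CD_g}$. We take the operator to be
polynomial in the solution and its derivatives, as in all examples of
\cite{gn}. In Theorem \ref{main} we also take the generator width
$W_g\ge2$ and the weight bound $M\ge1$. Theorem \ref{uniform} covers all
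widths and weight bounds.

\subsection{Notations}

The space-time variable $x$, the solution $u$ and the latent variable $z$
have dimensions $d$, $r$ and $q$, and $N=d+r\ge2$. We write $|\cdot|$ for
the Euclidean norm, $\vee$ and $\wedge$ for maximum and minimum,
$\mu f=\int f\,d\mu$, and $\rho(\mu)=(\int|y|^3\,d\mu)^{1/3}$. All sample
sizes are at least $2$. The rates are written as
\[
\tau_a(n)=\begin{cases} n^{-a/2}\log n, & N=2,\\ n^{-a/N}, & N\ge3.\end{cases}
\]
The symbol $\lesssim$ hides a factor that depends only on $d,r,q$ and on
the problem data $\cL,M_x,M_b$ defined below. The letter $c$ denotes an
exponent that depends only on $\cL$ and may change from line to line.

\section{The Generative Adversarial Model}\label{model}

\subsection{Wasserstein Generative Adversarial Networks}

Let $\Lip$ be the set of $1$-Lipschitz functions on $\R^N$ that vanish at
the origin. The discriminator class $\cF$ consists of the networks
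\[
T_{D_f}\circ\sigma\circ T_{D_f-1}\circ\cdots\circ\sigma\circ T_0:\R^N\to\R
\]
of even width $W_f$, where the $T_i$ are affine and $\sigma$ sorts each
consecutive pair of coordinates. The rows of the first matrix have
Euclidean norm at most $1$, the rows of the other matrices have $\ell^1$
norm at most $1$, and the biases are free. Put
\[
\Wass(\mu,\nu)=\sup_{f\in\Lip}(\mu f-\nu f),\qquad
\DF(\mu,\nu)=\sup_{f\in\cF}(\mu f-\nu f).
\]
The class $\cF$ is symmetric and its members are $1$-Lipschitz. Hence $\DF$
is a pseudometric and $\DF\le\Wass$.

\subsection{Physics-Informed Neural Networks}

Consider the equation $\cL u=b$ on a domain $\Omega\subset[-M_x,M_x]^d$
with boundary $\Gamma$, where $|b|\le M_b$. Each component of $\cL u$ is a
polynomial in $u$ and finitely many of its partial derivatives, with
coefficients that are bounded measurable functions of $x$.

The generator class $\cG$ consists of the $\tanh$ networks
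$g:\R^d\times\R^q\to\R^r$ with $D_g\ge1$ hidden layers of width $W_g$. All
weights and the output biases lie in $[-M,M]$. As in \cite{gn}, the hidden
biases are free. With $P$ the number of parameters of a generator, set
\begin{gather*}
B=1+\sqrt d\,M_x+\sqrt r\,(W_g+1)M,\qquad S=W_f\wedge2^{D_f},\\
\Lambda=(2\vee W_gM)^{D_g},\qquad V=P\log\Lambda .
\end{gather*}
Then $|(x,g(x,z))|\le B$ on $\bar\Omega\times\R^q$. The squared residual is
$\ell_g(x,z)=|\cL g(x,z)-b(x)|^2$.

\subsection{The WGAN-PINNs Model}

Let $\nu$ be the law of the boundary data $(x,u)$, with $x$-marginal
$p_\Gamma$. Let $p_\Omega$ be a law on $\Omega$ and $p$ an arbitrary law on
$\R^q$. Write $\mu_g$ for the law of $(x,g(x,z))$ under $p_\Gamma\otimes p$,
and $R(g)$ for the mean of $\ell_g$ under $p_\Omega\otimes p$. The
empirical versions $\hat\mu_g$, $\hat\nu$ and $\hat R(g)$ use $m$, $n$ and
$k$ i.i.d.\ samples from $p_\Gamma\otimes p$, $\nu$ and $p_\Omega\otimes p$
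respectively. For $\lambda>0$, the exact and the empirical loss are
\[
\Loss(g)=\Wass(\mu_g,\nu)+\lambda R(g),\qquad
\hLoss(g)=\DF(\hat\mu_g,\hat\nu)+\lambda\hat R(g).
\]

\section{Generalization and Convergence}\label{conv}

Every minimizer $\tilde g$ of $\hLoss$ over $\cG$ satisfies
\begin{equation}\label{basic}
\Loss(\tilde g)-\inf_{\cG}\Loss\le2\sup_{\cG}|\hLoss-\Loss|.
\end{equation}
The triangle inequality for $\DF$ and the bound $\DF\le\Wass$ give
\begin{equation}\label{four}
\sup_{\cG}|\hLoss-\Loss|\le J_1+J_2+J_3+\lambda J_4,
\end{equation}
where
\begin{align*}
J_1&=\sup_{g\in\cG}\bigl(\Wass(\mu_g,\nu)-\DF(\mu_g,\nu)\bigr), &
J_2&=\sup_{g\in\cG}\Wass(\hat\mu_g,\mu_g),\\
J_3&=\Wass(\hat\nu,\nu), &
J_4&=\sup_{g\in\cG}|\hat R(g)-R(g)|.
\end{align*}
These suprema may be taken over countable dense subsets, so they are
measurable. Only the first assumption below is needed to estimate them. The
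other three serve to put the result in the form given in \cite{gn}.

\begin{assumption}\label{moment}
The boundary data satisfy $\rho(\nu)<\infty$.
\end{assumption}

\begin{assumption}\label{capacity}
For a fixed constant $\kappa$, we have
$\sqrt r\,(W_g+1)M\le\kappa S^{1/(2N^2)}$.
\end{assumption}

\begin{remark}
Assumption \ref{moment} is Assumption 4 of \cite{gn}. Assumption
\ref{capacity} follows from Assumptions 1 and 2 there. We do not use the
separate tail condition of \cite{gn}.
\end{remark}

\begin{assumption}\label{new}
We have $W_g\ge2$, $M\ge1$ and $m\ge V^4\wedge(k/\lambda^2)$.
\end{assumption}

\begin{remark}
This is the added hypothesis. It requires no further observations, because
$m$ counts samples drawn by the user. The condition on $m$ holds, for
example, whenever $\lambda\ge1$ and $m\ge k$. Some lower bound on $W_gM$ is
already implicit in \cite{gn}: for $W_gM<1$, the factor
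$(W_gM)^{\tilde CD_g}$ tends to zero with the depth and cannot bound a
nonzero residual of $g=0$.
\end{remark}

\begin{assumption}\label{simple}
We have $(W_g+1)M\le m^{1/(2N)}$ and $C_4(W_gM)^{\tilde CD_g}\le k^{1/4}$,
where $C_4$ and $\tilde C$ are the constants in (\ref{first}) below.
\end{assumption}

\begin{remark}
The first inequality is contained in Assumption 3 of \cite{gn}. The second
replaces Assumption 5 there, which asks only for $\ell_g\le k^{1/4}$.
\end{remark}

\subsection{Convergence Analysis of Empirical Loss}

For a class $\cH$ of integrable functions and i.i.d.\ points
$\xi_1,\dots,\xi_n$ with law $Q$, put
\[
\Delta(\cH)=\sup_{h\in\cH}\Bigl|\frac1n\sum_ih(\xi_i)-Qh\Bigr|,\qquad
\Rad(\cH)=\E_\epsilon\sup_{h\in\cH}\Bigl|\frac1n\sum_i\epsilon_ih(\xi_i)\Bigr|,
\]
where the $\epsilon_i$ are independent uniform signs. We recall three
textbook facts.

\begin{prop}[see \cite{blm}]\label{std}
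(a) We have $\E\Delta(\cH)\le2\,\E\Rad(\cH)$. If moreover $|h|\le\beta$ for
all $h\in\cH$, then
\begin{itemize}
\item[(b)] $\Delta(\cH)\le\E\Delta(\cH)+\beta\sqrt{2(\log n)/n}$ with
probability at least $1-1/n$;
\item[(c)] $\Rad(\cH)\le\max_j\Rad(\cH_j)+\beta\sqrt{2(\log T)/n}$ whenever
$\cH=\cH_1\cup\dots\cup\cH_T$.
\end{itemize}
\end{prop}

Part (a) is symmetrization. For (b) and (c), each supremum has differences
bounded by $2\beta/n$, so it is sub-Gaussian about its mean with variance
factor $\beta^2/n$. Part (b) is the tail bound for one such variable, and
(c) is the bound for the expected maximum of $T$ of them.

The grids in our first lemma give a nested form of Pierce's quantization
estimate, see \cite[Section 6]{graf}.

\begin{lemma}\label{grid}
For each $\rho>0$ there are maps $\pi_j:\R^N\to\R^N$, $j\ge0$, such that
$\pi_0=0$, $\pi_{j-1}\circ\pi_j=\pi_{j-1}$, the range $A_j$ of $\pi_j$ has
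at most $2^{(j+1)N}$ points, and
\[
\|y-\pi_jy\|_{L^2(\mu)}\lesssim\rho\,2^{-j}
\qquad\text{whenever }\rho(\mu)\le\rho .
\]
\end{lemma}

\begin{proof}
By scaling, take $\rho=1$. Let $\pi_j$ round each coordinate toward zero
into the set $\{\pm((2^j/i)^2-1):1\le i\le2^j\}$. These sets increase with
$j$ and start from $\{0\}$, so only the last claim needs proof. For a
coordinate $t$, write $|t|=s^{-2}-1$ with $s\in(0,1]$. The map rounds $s$
up to a multiple of $2^{-j}$, and therefore moves $t$ by at most
$2^{1-j}s^{-3}=2^{1-j}(1+|t|)^{3/2}$. Hence
\[
\int|y-\pi_jy|^2\,d\mu\le4^{1-j}N\int(1+|y|)^3\,d\mu\le32N\,4^{-j}.\qedhere
\]
\end{proof}

To bound $J_1$, we interpolate on one grid. The interpolant is a finite
version of McShane's extension \cite{mcshane}, and a closely related
formula appears in Neumayer et al.\ \cite[Section 2.1]{neumayer}. Maxima
and minima are computed by sorting layers as in \cite{anil,tanielian,gkl}.

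\begin{lemma}\label{disc}
Under Assumption \ref{moment}, $J_1\lesssim(B+\rho(\nu))\,S^{-1/(2N)}$.
\end{lemma}

\begin{proof}
Use the grids for $\rho=B+\rho(\nu)$, and fix $f\in\Lip$. If $S\ge4^N$,
take the largest $j$ for which $K=2^{(j+1)N}$ satisfies $K^2\le S$. List
$A_j$ as $a_1,\dots,a_K$, with repetitions. Let $e_{il}$ be the unit vector
in the direction $a_l-a_i$, or zero if $a_l=a_i$, and set
\[
h(y)=\min_{i\le K}\max_{l\le K}\bigl(f(a_i)+\langle e_{il},y-a_i\rangle\bigr).
\]
For $a\in A_j$ we get $h(a)=\min_i(f(a_i)+|a-a_i|)=f(a)$. Moreover
$h\in\cF$. Indeed, $T_0$ lists the $K^2\le W_f$ affine functions. Each
sorting layer, followed by a selection matrix, keeps the larger or the
smaller member of every pair, so $2\log_2K\le D_f$ layers suffice. Spare
neurons are set to zero, and spare layers carry the result as an equal
pair. If $S<4^N$, take $j=0$ and $h=0$.

In both cases $2^{-j}\le4S^{-1/(2N)}$, and $f-h$ is $2$-Lipschitz and
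vanishes on $A_j$. Thus $|f-h|(y)\le2|y-\pi_jy|$, and Lemma \ref{grid}
gives, for every $g$,
\[
\mu_gf-\nu f-\DF(\mu_g,\nu)\le\mu_g|f-h|+\nu|f-h|\lesssim\rho\,2^{-j}.\qedhere
\]
\end{proof}

To bound the sampling error, we telescope over the same grids. This is
Dudley's multiscale method \cite{dudley}. Versions under moment conditions
are given in \cite{dss,fg}, and Boedihardjo \cite{boed} bounds the sampling
error by a sum of quantization errors.

\begin{lemma}\label{chain}
If $y_1,\dots,y_n\in\R^N$ satisfy $\frac1n\sum_i|y_i|^3\le\rho^3$, then
$\Rad(\Lip)\lesssim\rho\,\tau_1(n)$ at these points.
\end{lemma}

\begin{proof}
Let $s=\lceil N^{-1}\log_2n\rceil$ and write
\[
f=(f-f\circ\pi_s)+\sum_{j=1}^s(f\circ\pi_j-f\circ\pi_{j-1}).
\]
By Lemma \ref{grid} for the empirical measure, the first term contributes
$\lesssim\rho\,2^{-s}\le\rho\,n^{-1/N}$. In the $j$-th summand, group the
indices by $a=\pi_jy_i$, and let $n_a$ be the size of the group. On this
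group the summand equals $f(a)-f(\pi_{j-1}a)$, and the sum of the signs has
mean absolute value at most $\sqrt{n_a}$. By the Cauchy--Schwarz inequality
and Lemma \ref{grid}, the contribution is at most
\[
\frac1n\sum_{a\in A_j}|a-\pi_{j-1}a|\sqrt{n_a}
\le\sqrt{\frac{\#A_j}{n}}
\Bigl(\frac1n\sum_i|\pi_jy_i-\pi_{j-1}y_i|^2\Bigr)^{1/2}
\lesssim\frac{\rho\,2^{j(N/2-1)}}{\sqrt n}.
\]
The sum of these bounds over $1\le j\le s$ is $\lesssim\rho\,\tau_1(n)$.
\end{proof}

It remains to treat all generators at once. We count rounded networks layer
by layer, as is classical for threshold networks \cite{anthony}. A similar
use of hyperplanes for a single sigmoidal neuron appears in \cite{siegel}.

\begin{lemma}\label{net}
We have $\ell_g\lesssim\Lambda^c$ for all $g\in\cG$. For any $n\ge2$ points
of $\bar\Omega\times\R^q$, there is a set $\cG'\subset\cG$ with
$\log\#\cG'\lesssim V\log n$ and the following property. Every $g\in\cG$
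has a $g'\in\cG'$ such that $|g-g'|\le1/n$ and
$|\ell_g-\ell_{g'}|\le1/n$ at these points.
\end{lemma}

\begin{proof}
At a point $(x,z)$, let the vector $v$ list the outputs of all hidden
neurons, together with the weights and output biases divided by $M$. Its
entries lie in $[-1,1]$. Call a polynomial in $v$ \emph{tame} if its degree
and its coefficient sum (in absolute value) are both $\lesssim\Lambda^c$.
The components of $g$ are tame.

Let $\partial$ be a partial derivative in $x$. A hidden neuron $a$ with
inputs $a_i$ and weights $w_i$ satisfies
$\partial a=(1-a^2)\sum_iw_i\,\partial a_i$. By induction, in layer $l$
this is a polynomial in $v$ with degree at most $3l$ and coefficient sum at
most $(2W_gM)^l\le\Lambda^2$. Hence $\partial$ preserves tameness, as do
sums and products. A fixed number of these operations produces $\ell_g$.
So for each $x$, the residual $\ell_g(x,z)$ is a tame polynomial in $v$,
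the same for all $g$ and $z$.

On the cube, a polynomial is bounded by its coefficient sum, and its
Lipschitz constant for the maximum norm is at most that sum times the
degree. This proves the first claim. It also gives an integer
$K\lesssim n\Lambda^c$ such that $g$ and $\ell_g$ change by at most $1/n$
when each entry of $v$ changes by at most $2\Lambda/K$.

Now run a network on the $n$ points, rounding each hidden output down to a
multiple of $1/K$ before passing it on. The error in layer $l$ satisfies
$e_l\le1/K+W_gM\,e_{l-1}$ with $e_0=0$, so $e_l\le\Lambda/K$. Define the
\emph{code} of the network to be these rounded outputs, together with the
remaining entries of $v$ rounded in the same way. Networks with the same
code have vectors $v$ within $2\Lambda/K$ at all $n$ points. We may
therefore form $\cG'$ by choosing one network for each code that occurs.

To count codes, fix the rounded outputs of the earlier layers and consider
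a neuron with $s$ parameters. Its $n$ rounded outputs are determined by
comparing its $n$ pre-activations with the numbers $\tanh^{-1}(i/K)$,
$|i|<K$. These comparisons define $t=(2K-1)n$ half-spaces in its parameter
space $\R^s$, which have at most $\sum_{i\le s}\binom ti\le(2Kn)^s$
membership patterns. Multiplying over the neurons gives at most $(2Kn)^P$
choices. The rest of the code has at most $(2K+1)^P$ choices. Hence
$\log\#\cG'\le2P\log(2Kn)\lesssim V\log n$.
\end{proof}

\begin{theorem}[Uniform convergence of the empirical loss]\label{uniform}
Let Assumption \ref{moment} hold and let $\delta\in(0,1)$. With probability
at least $1-1/m-\delta-1/k$,
\begin{equation}\label{general}
\begin{split}
\sup_{\cG}|\hLoss-\Loss|\lesssim{}&(B+\rho(\nu))\,S^{-1/(2N)}
+B\,\tau_1(m)+B\sqrt{\frac{V\log m}{m}}\\
&+\frac{\rho(\nu)\,\tau_1(n)}{\delta}
+\lambda\Lambda^c\sqrt{\frac{V\log k}{k}} .
\end{split}
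\end{equation}
\end{theorem}

\begin{proof}
We bound the four terms in (\ref{four}). Lemma \ref{disc} bounds $J_1$.
Proposition \ref{std}(a), Lemma \ref{chain} and Jensen's inequality give
$\E J_3\lesssim\E\rho(\hat\nu)\,\tau_1(n)\le\rho(\nu)\,\tau_1(n)$, and we
apply Markov's inequality at level $\delta$.

Next, $J_2=\Delta(\bigcup_g\cH_g)$, where
$\cH_g=\{(x,z)\mapsto f(x,g(x,z)):f\in\Lip\}$ is bounded by $B$. Given the
$m$ samples, replacing $\cG$ by the set $\cG'$ of Lemma \ref{net} changes
the Rademacher average by at most $1/m$. Proposition \ref{std}(c) and Lemma
\ref{chain} then give
\[
\Rad\Bigl(\bigcup_g\cH_g\Bigr)\lesssim B\,\tau_1(m)+B\sqrt{\frac{V\log m}{m}}.
\]
By Proposition \ref{std}(a) and (b), the same bound holds for $J_2$ with
probability at least $1-1/m$.

For $J_4$, repeat this argument with the $k$ interior samples and
$\cH_g=\{\ell_g\}$. Here $\ell_g\lesssim\Lambda^c$ and
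$\Rad(\cH_g)\lesssim\Lambda^c/\sqrt k$, so
$J_4\lesssim\Lambda^c\sqrt{V(\log k)/k}$ with probability at least $1-1/k$.
\end{proof}

\subsection{Generalization Error}

The two inequalities below are those of \cite[Theorem 2]{gn}.

\begin{theorem}[Generalization of WGAN-PINNs]\label{main}
Let Assumptions \ref{moment}, \ref{capacity} and \ref{new} hold. With
probability at least $1-m^{-1/(4N)}-n^{-1/(2N)}-2/k$, every minimizer
$\tilde g$ of the empirical loss satisfies
\begin{equation}\label{first}
\begin{split}
\Loss(\tilde g)\le\inf_{\cG}\Loss
&+C_1\bigl(2^{-D_f/(2N^2)}\vee W_f^{-1/(2N^2)}\bigr)
+C_2(W_g+1)M\,\tau_{3/4}(m)\\
&+C_3\,\tau_{1/2}(n)
+\lambda C_4(W_gM)^{\tilde CD_g}\sqrt{\frac{2\log k}{k}} .
\end{split}
\end{equation}
If Assumption \ref{simple} also holds, then on the same event
\begin{equation}\label{second}
\begin{split}
\Loss(\tilde g)\le\inf_{\cG}\Loss
&+C_1\bigl(2^{-D_f/(2N^2)}\vee W_f^{-1/(2N^2)}\bigr)+C_2\,\tau_{1/4}(m)\\
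&+C_3\,\tau_{1/2}(n)+\lambda\sqrt{2\log k}\;k^{-1/4}.
\end{split}
\end{equation}
No constant depends on the architecture or on $m,n,k,\lambda$. For fixed
dimensions and domain, $C_4$ depends only on $\cL$ and $M_b$. The exponent
$\tilde C$ depends only on $\cL$.
\end{theorem}

\begin{proof}
Combine (\ref{basic}) with Theorem \ref{uniform} for $\delta=n^{-1/(2N)}$,
and consider the five terms of (\ref{general}). By Assumption
\ref{capacity} and $N\ge2$, the first is at most a constant times
$S^{1/(2N^2)-1/(2N)}\le S^{-1/(2N^2)}$. The fourth equals
$\rho(\nu)\,\tau_{1/2}(n)$. Since $W_g\ge2$ and $M\ge1$, we have
\[
\Lambda=(W_gM)^{D_g},\qquad B\lesssim(W_g+1)M\le2\Lambda,\qquad
V\lesssim D_gW_g^2\log\Lambda\le\Lambda^4 .
\]
So the second and the fifth term have the form required in (\ref{first}).

For the third term there are two cases. If $m\ge V^4$, it is at most
$Bm^{-3/8}\sqrt{\log m}\lesssim B\,\tau_{3/4}(m)$. Otherwise
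$k/\lambda^2\le m<V^4$, and it is at most
$2\lambda BV/\sqrt k\lesssim\lambda\Lambda^5/\sqrt k$, which the last term
of (\ref{first}) absorbs. This proves (\ref{first}). Inserting the two
inequalities of Assumption \ref{simple} gives (\ref{second}).
\end{proof}

\begin{remark}
Fix the generator class and $\lambda$, and let $m,n,k,W_f,D_f\to\infty$. By
(\ref{basic}) and Theorem \ref{uniform}, the exact loss of $\tilde g$ tends
in probability to $\inf_{\cG}\Loss$ under Assumption \ref{moment} alone.
Thus the qualitative conclusion of \cite{gn} stands.
\end{remark}

\section{Counterexamples}\label{examples}

This section explains why the hypotheses had to change. It is not used in
the proofs above. We take $d=r=q=1$, $\Omega=(-\frac32,\frac32)$, uniform
laws $p_\Omega$ and $p_\Gamma$, a standard Gaussian $z$, and boundary data
$u=1$. We fix $W_g=2$, $M=1$ and $\lambda=\frac14$, so that $|g|\le3$ for
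all generators.

\subsection{Memorizing the Samples}

\begin{lemma}\label{fold}
Given $t_1,\dots,t_s\in\R$, there are $\tanh$ networks $h_j:\R\to\R$,
$j\ge1$, with $s+j$ hidden layers of width $2$ and with weights and output
bias in $[-1,1]$, such that $h_j(t_i)=1$ for all $i$, and $h_j(t)\to0$ as
$j\to\infty$ for all but finitely many $t$.
\end{lemma}

\begin{proof}
The function $\phi(t)=\tanh(t+1)-\tanh(t-1)$ is even, positive, and
strictly decreasing on $[0,\infty)$. Thus $t\mapsto\phi(t-a)$ is at most
two-to-one, and it merges any two points with midpoint $a$. Composing $s-1$
such maps and subtracting a constant gives a function $F$ that vanishes at
every $t_i$ and has finitely many zeros.

Let $\psi=2\tanh$, with positive fixed point $t_*\in(1.9,2)$. The iterates
$\psi^{\circ j}$ fix $0$, and they converge to $\pm t_*$ at every other
point. Set
\[
h_j=\frac{\phi\circ\psi^{\circ j}\circ F-\phi(t_*)}{\phi(0)-\phi(t_*)} .
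\]
Each use of $\phi$ or $\psi$ is one layer of two neurons with weights
$\pm1$. The output layer is admissible because $\phi(0)>\frac32$ and
$\phi(t_*)<\frac12$.
\end{proof}

We need two more observations. The test function $(x,u)\mapsto-u$ gives
\begin{equation}\label{mean}
\Loss(g)\ge1-\E_{p_\Gamma\otimes p}\,g .
\end{equation}
Also, if $f\in\cF$, then $(x,u)\mapsto f(x,1)$ belongs to $\cF$. So a
generator $h$ that equals $1$ at all $m$ boundary inputs satisfies
\begin{equation}\label{best}
\DF(\hat\mu_h,\hat\nu)\le\DF(\hat\mu_g,\hat\nu)\qquad\text{for all }g\in\cG.
\end{equation}

\subsection{The Boundary Samples}

\begin{prop}\label{counter}
Let $b=0$ and fix $m$. For every sufficiently large depth $D_g$, the
following hold for all $n$, $W_f$ and $D_f$.
\begin{itemize}
\item[(i)] Let $\cL u=u''$. For every $k$, with probability at least $0.9$,
there is an exact minimizer $\tilde g$ of $\hLoss$ with
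$\Loss(\tilde g)>\inf_{\cG}\Loss+\frac14$.
\item[(ii)] Let $\cL u=u''+u$. For all large $k$, with probability at least
$0.9$, every $\tilde g$ with $\hLoss(\tilde g)\le\inf_{\cG}\hLoss+10^{-3}$
satisfies $\Loss(\tilde g)>\inf_{\cG}\Loss+\frac14$.
\end{itemize}
\end{prop}

\begin{proof}
Apply Lemma \ref{fold} to the latent samples $z_1,\dots,z_m$, and let
$h(x,z)=h_j(z)$, which has depth $D_g=m+j$. For every sample,
$\int h_j^2\,dp\to0$ by bounded convergence. Hence, for all large
deterministic $j$, we have $\int h_j^2\,dp\le0.002$ with probability at
least $0.95$. We work on this event.

(i) The residual of $h$ is zero, so $h$ minimizes $\hLoss$ by (\ref{best}).
The constant generator $1$ has loss $0$, whereas (\ref{mean}) gives
$\Loss(h)\ge1-\sqrt{0.002}$.

(ii) The constant generator $1$ has loss $\frac14$. By the proof of Theorem
\ref{uniform}, $J_4\le0.002$ with probability at least $0.95$ once $k$ is
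large. By (\ref{best}), $\hat R(\tilde g)\le\hat R(h)+0.004$, and therefore
$R(\tilde g)\le R(h)+2J_4+0.004\le0.01$. With $a=\frac32$, integration by
parts gives, for every smooth $v$,
\[
\frac{v(a)+v(-a)}2=v(0)\cos a+\frac12\int_{-a}^a\sin(a-|x|)\,(v''+v)\,dx .
\]
Taking $v=\tilde g(\cdot,z)$ and averaging over $z$, we obtain
\[
\E_{p_\Gamma\otimes p}\,\tilde g\le3\cos a+a\sqrt{R(\tilde g)}<0.22+0.15 .
\]
Thus $\Loss(\tilde g)>\frac12$ by (\ref{mean}).
\end{proof}

Now take any constants $C_1,\dots,C_4,\tilde C$. Choose $m=n$ large, then
$D_g$ as in Proposition \ref{counter}, and finally $k$, $W_f$ and $D_f$
large. All five assumptions of \cite{gn} hold, with $M_u=S^{1/8}$ in the
notation there. The error terms in (\ref{first}) and in (\ref{second}) sum
to less than $\frac14$, and the asserted probability exceeds $\frac12$.
Part (i) therefore refutes both inequalities of \cite[Theorem 2]{gn} under
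their printed hypotheses. Part (ii) shows that choosing carefully among
minimizers, or near-minimizers, does not help.

\subsection{The Interior Samples}

Even under Assumption \ref{new}, the condition $\ell_g\le k^{1/4}$ does not
imply (\ref{second}). Take $\cL u=u$ and $b=1$, so that $\ell_g\le16$ at
every depth. Apply Lemma \ref{fold} to the two boundary points and the $k$
interior points, and let $h(x,z)=h_j(x)$. Then $\hat R(h)=0$, so $h$
minimizes $\hLoss$ by (\ref{best}). However, $\Loss(h)\to\frac14$ as
$j\to\infty$, while $\inf_{\cG}\Loss=0$. The depth needed here depends only
on $k$. Choosing $k$ large, then the depth, and then $m\ge V^4$, $n$, $W_f$
and $D_f$ large contradicts (\ref{second}).

\section{Conclusion}\label{concl}

The generalization bound for WGAN-PINNs follows from interpolation on one
grid, telescoping over nested grids, and a count of rounded generators. Its
original form fails because it does not account for the ability of a deep
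generator to memorize samples. With the conditions given here, the original
rates hold. We have not determined the smallest sample sizes for which they
do. As in \cite{gn}, the bounds concern the loss, and they do not by
themselves control the law of the solution in the interior.

\begin{thebibliography}{99}

\bibitem{anil}
C.~Anil, J.~Lucas, and R.~Grosse.
Sorting out Lipschitz function approximation.
In \emph{International Conference on Machine Learning}, pages 291--301, 2019.

\bibitem{anthony}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem{boed}
M.~T. Boedihardjo.
Optimality of empirical measures as quantizers.
arXiv:2508.02615, 2025.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{deryck}
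T.~De~Ryck and S.~Mishra.
Error analysis for physics informed neural networks (PINNs) approximating
Kolmogorov PDEs. arXiv:2106.14473, 2021.

\bibitem{dss}
S.~Dereich, M.~Scheutzow, and R.~Schottstedt.
Constructive quantization: approximation by empirical measures.
arXiv:1108.5346, 2011.

\bibitem{doumeche}
N.~Doum\`eche, G.~Biau, and C.~Boyer.
On the convergence of PINNs. arXiv:2305.01240, 2023.

\bibitem{dudley}
R.~M. Dudley.
The speed of mean Glivenko--Cantelli convergence.
\emph{Annals of Mathematical Statistics}, 40:40--50, 1969.

\bibitem{fg}
N.~Fournier and A.~Guillin.
On the rate of convergence in Wasserstein distance of the empirical measure.
\emph{Probability Theory and Related Fields}, 162:707--738, 2015.

\bibitem{gn}
Y.~Gao and M.~K. Ng.
Wasserstein generative adversarial uncertainty quantification in
physics-informed neural networks.
\emph{Journal of Computational Physics}, 463:111270, 2022.
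Statements and numbering refer to arXiv:2108.13054.

\bibitem{gnz}
Y.~Gao, M.~K. Ng, and M.~Zhou.
Approximating probability distributions by using Wasserstein generative
adversarial networks. arXiv:2103.10060, 2021.

\bibitem{gkl}
A.~Gonz\'alez-Sanz, L.~Kunkel, and S.~Langer.
Approximation and estimation with Lipschitz-constrained GroupSort2 networks.
arXiv:2611.39763, 2026.

\bibitem{graf}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem{huang}
J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang, and Y.~Yang.
An error analysis of generative adversarial networks for learning
distributions. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{lei}
J.~Lei.
Convergence and concentration of empirical measures under Wasserstein
distance in unbounded functional spaces.
\emph{Bernoulli}, 26(1):767--798, 2020.

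\bibitem{lu}
Y.~Lu and J.~Lu.
A universal approximation theorem of deep neural networks for expressing
probability distributions.
In \emph{Advances in Neural Information Processing Systems}, volume 33,
pages 3094--3105, 2020.

\bibitem{mcshane}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{neumayer}
S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser.
Approximation of Lipschitz functions using deep spline neural networks.
arXiv:2204.06233, 2022.

\bibitem{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
Physics-informed neural networks: A deep learning framework for solving
forward and inverse problems involving nonlinear partial differential
equations. \emph{Journal of Computational Physics}, 378:686--707, 2019.

\bibitem{siegel}
J.~W. Siegel and J.~Xu.
Sharp bounds on the approximation rates, metric entropy, and $n$-widths of
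shallow neural networks. arXiv:2101.12365, 2021.

\bibitem{tanielian}
U.~Tanielian, M.~Sangnier, and G.~Biau.
Approximating Lipschitz continuous functions with GroupSort neural networks.
In \emph{International Conference on Artificial Intelligence and
Statistics}, pages 442--450, 2021.

\bibitem{yang}
Y.~Yang and P.~Perdikaris.
Adversarial uncertainty quantification in physics-informed neural networks.
\emph{Journal of Computational Physics}, 394:136--152, 2019.

\end{thebibliography}
\end{document}
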